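# Threshold Trans-Causalization of NAT-Modeled Bayesian Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Non-Impeding Noisy-AND Tree (NAT) models describe an effect of many causes with few parameters. Xiang and Loker convert a NAT-modeled Bayesian network exactly into an ordinary one, using $O(n\kappa^3)$ table entries for a NAT with $n$ causes and domains of size at most $\kappa$. We give an exact conversion with $n\kappa^2+O(n\kappa\log\kappa+\kappa^2)$ entries. Our benchmark is the class of all *local factorizations*, which express each NAT by its own hidden variables and arbitrary real potentials. For equal domain sizes and almost all parameters, each of them needs at least $n(\kappa-1)^2$ entries. A second conversion, of polynomial space, controls inference. For almost all parameters, it admits a junction tree of size polynomial in $J^*$, the least size attained by any local factorization. It uses one fixed observation per NAT, which can be dropped when $\kappa$ is bounded. For NATs with at most $d$ levels, an algorithm attains size and time $(J^*)^{O(\min\{d,\log^2 n\})}$. On a family of binary networks our junction trees have polynomial size, while the original conversion needs exponential size under every parent divorcing. (Keywords: Bayesian networks, Causal independence models, Junction trees)**

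## I. Introduction

A Bayesian network (BN) [1] specifies a joint distribution through one conditional probability table (CPT) per variable. A variable with many parents is costly in two ways. Its CPT is exponentially large, and its whole family must fit into one cluster of the junction tree used for inference. Causal independence models address the first cost by describing how causes combine. Among them, NAT models [2] allow reinforcing and undermining interactions to be nested to any depth, and they include noisy-OR and noisy-MAX.

The second cost is usually addressed with hidden variables. Parent divorcing [3] breaks a gate into two-input gates. Díez and Galán [4] use cumulative probabilities to factorize noisy-MAX into potentials of quadratic size, with some negative entries. Tensor rank-one decomposition [5] uses one hidden variable per CPT, and multiplicative factorization [6] treats a NAT gate by gate.

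The work closest to ours is the *trans-causalization* of Xiang and Loker [7]. It turns a NAT-modeled BN into an ordinary BN with at most two parents per variable and the same distribution over the original variables. Its space is $O(Nn\kappa^3)$, for $N$ variables, at most $n$ causes per effect, and domain sizes at most $\kappa$. Its gain in inference is shown experimentally, with no accompanying bound.

All of these methods are *local factorizations*: each rewrites a CPT with hidden variables private to that CPT. We strengthen the result of [7] by comparing against this entire class.

First, we reduce the space for NAT families to $O(Nn\kappa^2)$. For equal domain sizes and almost all parameters, the space per NAT is optimal in the class up to a factor that tends to 1 as $n$ and $\kappa$ grow.

Second, for almost all parameters, we obtain in polynomial space a junction tree within a fixed polynomial of the best in the class. For unbounded $\kappa$, this uses one observed auxiliary variable per NAT. The loss remains polynomial when the tree must be found by an algorithm, provided that the NATs have bounded depth. Otherwise the algorithm's loss is quasi-polynomial.

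Third, we show that the gain over [7] can be exponential, even if its divorcing and triangulation are chosen optimally.

Several ingredients have precedents. Thresholds are used in [4], binary encodings of random integers in [8], and observed constraint variables in [1]. Markov and Shi [9] split vertices along a tree decomposition. Passing subfunctions along a tree underlies the compilations of Bova and Szeider [10] and Capelli et al. [11]. Matrix rank is a standard lower bound in communication complexity [12], and de Colnet and Szeider [13] base a representation on it. Our main technical step is to show that, for NATs, a count of antichains governs both the rank and the information that must be passed. This is why nonnegative tables can compete with signed potentials.

Section II gives definitions, and Section III outlines the approach. Sections IV and V present the construction, and Section VI the lower bounds. The main theorem is in Section VII and the exponential separation in Section VIII. Proofs not given in the text are in the Supplementary Materials.

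## II. Background on NAT Models and Factorizations

A variable $v$ has domain $\{0,\dots,\kappa_v-1\}$, where $2\le\kappa_v\le\kappa$. The value 0 is *inactive* and the others are *active*. We write $\|X\|$ for the number of configurations of a set $X$ of variables, and $[\cdot]$ for an indicator. Logarithms have base 2.

A NAT over an effect $e$ and its set $C$ of causes is a tree of gates, directed from the causes (*upstream*) to an *output gate* (*downstream*). Each cause feeds one gate, and each gate has at least two inputs. A gate is *dual* or *direct*, and adjacent gates have different types. The output gate has level 1, and levels increase upstream.

The parameters are the *single-causals*: for $j,k>0$, the probability of $e=k$ when $c=j$ and all other causes are inactive. We use the following description of $P(e\mid C)$, which restates Theorem 7 of [7].

- Each active cause $c$ independently draws a value $z_c$ in the domain of $e$ from its single-causal distribution.
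- A gate is *active* if some cause upstream from it is active. An active dual gate returns the maximum of its active inputs, and an active direct gate returns their minimum.
- Let $Y$ be the value of the output gate, or 0 if that gate is inactive. Then $P(e=k\mid C)=P(Y=k\mid C)$.

In a *NAT-modeled BN* $\Gamma$ over $V$, variables with at most two parents have tabular CPTs and all others have NAT models. Let $N=|V|$, and let each NAT have at most $n$ causes and $d$ levels.

*Definition 1:* A *local factorization* of $\Gamma$ keeps the tabular CPTs. For each NAT effect $e$, it has a finite set $H_e$ of finite-valued hidden variables, and real potentials over subsets of $\{e\}\cup C\cup H_e$. The product of these potentials, summed over $H_e$, is $P(e\mid C)$. The sets $H_e$ are disjoint.

A *junction tree* for a factorization is a tree of clusters in which every variable occupies a nonempty subtree, and every CPT or potential fits into a cluster. Its *size* is the sum of $\|X\|$ over clusters $X$. Posterior marginals can be computed with a number of arithmetic operations polynomial in this size.

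Let $J^*$ be the least size over all local factorizations of $\Gamma$ and all their junction trees. Note that $J^*\ge N$. The phrase *for almost all parameters* excludes a set of single-causals of Lebesgue measure zero. That set depends only on the graph, the NAT topologies and the domain sizes.

## III. Threshold Trans-Causalization: Motivation & Overview

The construction in [7] passes a full effect value along each link of a NAT. Combining two such values takes a cubic table. We instead ask whether $Y$ reaches a given threshold, which needs only Boolean gates.

That construction also retains the shape of the NAT, which can be far more expensive. Consider a chain of $\ell$ alternating AND and OR gates whose side inputs lie alternately on the two sides of a junction tree edge. Following the chain sends $\Omega(\ell)$ values across the edge. Yet one side only needs to report the most downstream gate that its inputs force, and this takes $O(\log\ell)$ bits.

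Our framework extends this observation to every NAT. It converts each NAT into a threshold formula, distributes the formula over a tree, and evaluates it by short messages. The circuits that compute the messages become the BN segment.

## IV. Threshold Segments of NAT Models

Given a NAT, form a Boolean formula $F$ by replacing direct gates with AND and dual gates with OR. Each cause becomes a leaf, and each gate receives one *extra leaf*. The *neutral bit* is 1 for AND and 0 for OR. For an integer $k\ge0$, set the leaves as follows.

- The leaf of an active cause $c$ is $[z_c\ge k]$.
- The leaf of an inactive cause is the neutral bit of its gate.
- The extra leaf of $g$ is the neutral bit of $g$ if $g$ is active, and the opposite bit otherwise.

Let $F_k$ be the resulting value. Lemma 1 shows that the extra leaves handle inactive gates correctly.

*Lemma 1:* If the output gate is active, then $F_k=[Y\ge k]$.

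Let $L=\lceil\log\kappa_e\rceil$. For each cause $c$, a segment contains the activity bit of $c$, the variable $z_c$ (set to 0 when $c$ is inactive), and the $L$ binary digits of $z_c$. Boolean operations are deterministic binary variables with at most two parents. We define two kinds of segment.

*Definition 2:* A *plain segment* finds the digits of $Y$ by binary search. In round $j$, the threshold $k$ consists of the $j-1$ digits already found, then a 1, then zeros. Digit $j$ is the conjunction of $F_k$ and the activity of the output gate. Variables $t_1,\dots,t_L=e$ assemble the digits, with $t_j$ appending digit $j$ to $t_{j-1}$. Unreachable configurations are mapped to 0.

*Definition 3:* A *witnessed segment* makes $e$ a root with a uniform prior and extracts its digits. It computes a binary *witness* $o_e$, equal to $F_e\wedge\neg F_{e+1}$ if the output gate is active and to $[e=0]$ otherwise. The witness is always observed to be 1.

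Any correct circuit may be used for $F_k$. Theorem 1 establishes exactness, and gives the space when that circuit is the formula itself.

*Theorem 1:* Consider a NAT with $n$ causes.

(a) Summing out the hidden variables gives $P(e\mid C)$ in a plain segment, and $P(e\mid C)/\kappa_e$ in a witnessed segment with $o_e=1$.

(b) There is a plain segment with at most $n\kappa^2+O(n\kappa\log\kappa+\kappa^2)$ CPT entries.

(c) If the effect and causes all have domain size $\kappa$, then for almost all parameters every local factorization of the NAT has at least $n(\kappa-1)^2$ entries.

## V. Adapting Segments to a Layout

### A. Layouts and Their Cost

A layout records where the original variables will sit in a junction tree.

*Definition 4:* A *layout* is a tree $T$ of maximum degree at most 3, with a nonempty subtree $T_v$ for each $v\in V$. The subtrees of each tabular family have a common node, and $T_c$ meets $T_e$ whenever $c$ is a cause of $e$. For a node $p$, let $V_p=\{v:p\in T_v\}$.

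Let $A$ and $B$ be disjoint sets of causes of one NAT. An *$A$–$B$ path* is an undirected path in the NAT between these sets, and its *apex* is its most downstream gate. Visit the gates from upstream to downstream. Select a gate if both $A$ and $B$ reach it by directed paths that contain no previously selected gate. Let $K(A,B)$ be the selected set.

*Lemma 2:* The set $K(A,B)$ meets every $A$–$B$ path. It is also the set of apexes of a family of vertex-disjoint $A$–$B$ paths.

An *antichain* is a set of gates none of which is upstream from another. Let $I(K)$ count the antichains in $K$, including the empty one. Thus $I(K)=|K|+1$ if $K$ lies on a directed path, and $I(K)=2^{|K|}$ if $K$ is an antichain. Every antichain in $K$ has at most $\log I(K)$ members.

For an edge $f$ of $T_e$, let $A_f$ and $B_f$ be the sets of causes of $e$ whose subtrees lie wholly on one side of $f$ and wholly on the other. Put $K_{e,f}=K(A_f,B_f)$.

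*Definition 5:* The *cost* of a layout is

$$\psi=\max\Big\{\max_p\|V_p\|,\ \max_f\prod_{e:\,f\text{ in }T_e}I(K_{e,f})\Big\},$$

where the product is over NAT effects.

### B. Placement and Messages

Each cause and each gate, including the output gate, has one outgoing *wire*. For a set $X$ of wires, let $\partial X$ be the set of gates incident both with a wire in $X$ and with a wire outside $X$. Root $T_e$ at any node. Lemma 3 realizes all the sets $K_{e,f}$ at once.

*Lemma 3:* In polynomial time, the wires can be placed at nodes of $T_e$ with two properties. The wire of each cause $c$ is placed in $T_c$. For each edge $f$, the set $X_f$ of wires placed below $f$ satisfies $\partial X_f=K_{e,f}$.

We say that a cause is placed where its wire is, and likewise for the extra leaf of a gate. A node of $T_e$ holds the activity bit and the bit $[z_c\ge k]$ of each cause placed there. Lemma 4 evaluates $F_k$ from these bits.

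*Lemma 4:* The value $F_k$ and the activity of the output gate can be computed at the root of $T_e$ by an acyclic system of messages such that:

(a) each edge $f$ carries $O(1+\log I(K_{e,f}))$ bits;

(b) all but $O(n)$ nodes only forward messages;

(c) a node that holds or receives $m$ bits computes its outputs by layered circuits with $n^{O(1)}$ gates and width $O(m+\log n)$.

The circuits can be constructed in polynomial time.

Call a BN *plain* or *witnessed* if it results from replacing every NAT of $\Gamma$ by a segment of that kind. Using the circuits of Lemma 4 gives the following bound.

*Theorem 2:* From a layout of cost $\psi$, one can construct in polynomial time

- a witnessed BN with a junction tree of size $|T|(N\psi)^{O(1)}$, and
- a plain BN with a junction tree of size $|T|(N\psi)^{O(\log\kappa)}$.

In both, each segment has $O(n\kappa^2)+n^{O(1)}\log\kappa$ entries.

## VI. Lower Bounds for Local Factorizations

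The entries of a NAT CPT are polynomials in the single-causals. The *generic rank* of a matrix of such polynomials is the largest order of a minor that is not the zero polynomial. It equals the actual rank for almost all parameters.

Lemma 5 concerns a cut between causes and their effect.

*Lemma 5:* Let $A\subseteq C$, and fix the other causes inactive. The matrix $P(e\mid A)$, with rows indexed by $A$ and columns by $e$, has generic rank $\min\{\kappa_e,\|A\|\}$.

Lemma 6 concerns a cut between two sets of causes, and explains the role of antichains.

*Lemma 6:* Let $A,B\subseteq C$ be disjoint. The other causes can be fixed so that the matrix $P(e=\kappa_e-1\mid A,B)$, with rows indexed by $A$ and columns by $B$, has generic rank $r$ satisfying $I(K(A,B))\le r^{11}$.

Together they turn the junction tree of any local factorization into a layout of comparable cost.

*Theorem 3:* For almost all parameters, $\Gamma$ has a layout with at most $2J^*$ nodes and cost at most $(J^*)^{11}$.

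## VII. Threshold Trans-Causalization of NAT-Modeled BNs

It remains to find a layout. Let $\psi^*$ be the least cost of a layout, and put $\gamma=\min\{d,\log^2n\}$.

*Lemma 7:* Given $\Gamma$, a layout of cost $(\psi^*)^{O(\gamma)}$ can be found in time $(N\psi^*)^{O(\gamma)}$.

We can now state the main result. All constants hidden by $O(\cdot)$ are absolute.

*Theorem 4:* Let $\Gamma$ be a NAT-modeled BN. Every plain or witnessed BN $\Omega$ for $\Gamma$ has at most two parents per variable, and is exact:

$$P_\Omega(V)=P_\Gamma(V)\ \ \text{(plain)},\qquad P_\Omega(V\mid\text{all }o_e=1)=P_\Gamma(V)\ \ \text{(witnessed)}.$$

(a) There is a plain BN whose segments have $O(Nn\kappa^2)$ entries in total.

For almost all parameters, the following also hold, with segments of $O(Nn\kappa^2)+Nn^{O(1)}\log\kappa$ entries in total.

(b) There is a witnessed BN with a junction tree of size $(J^*)^{O(1)}$, and a plain BN with a junction tree of size $(J^*)^{O(\log\kappa)}$.

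(c) Given only $\Gamma$, one can construct a witnessed BN and its junction tree, and compute all posterior marginals, in $(J^*)^{O(\gamma)}$ operations.

*Proof:* Each segment is acyclic, and the only original variable that can have a parent in it is its effect. Hence $\Omega$ is acyclic. The bound on parents holds by construction.

Different segments have disjoint hidden variables, so these can be summed out one segment at a time, as in [7]. By Theorem 1(a), the result is $P_\Gamma(V)$ for a plain BN. For a witnessed BN it is $P_\Gamma(V)/\prod_e\kappa_e$, and conditioning removes the constant.

Part (a) follows from Theorem 1(b). For (b), apply Theorem 2 to the layout of Theorem 3 and use $N\le J^*$. For (c), apply Theorem 2 to the layout of Lemma 7, use $\psi^*\le(J^*)^{11}$, and run junction tree propagation. □

## VIII. Comparison with Existing Transformations

Two variables are *adjacent* if they share a potential. A factorization *follows* a NAT if the gates correspond to disjoint connected sets of non-cause variables, and each set is adjacent to the causes and sets that feed its gate. The trans-causalization of [7] follows every NAT, whatever divorcing is used.

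*Theorem 5:* For all sufficiently large $m$, there is a NAT-modeled BN structure on $5m+2$ binary variables with the following properties.

(a) It has a plain BN with a junction tree of size $m^{O(1)}$.

(b) If a factorization follows every NAT, all its junction trees have size $2^{\Omega(m)}$.

(c) For almost all parameters, the bound in (b) also holds if any of the NATs is instead tabulated or given a tensor rank-one decomposition.

Thus even the best choice among these methods, made separately for each NAT, can be exponentially worse than threshold trans-causalization.

## IX. Discussion and Conclusion

### A. Discussion on Scope

Parts (a) and (b) of Theorem 4 use different circuits. The second pays a polynomial overhead in $n$ for its smaller junction tree. The original tabular CPTs are kept in both, and may still have $\kappa^3$ entries.

The comparison with $J^*$ concerns junction tree size and local factorizations. It does not cover hidden variables shared between NATs, or savings from particular evidence or exceptional parameter values. The exponents have not been optimized, and we make no empirical claim. We leave open whether the factor $\gamma$ in Theorem 4(c) can be made constant for NATs of unbounded depth.

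### B. Conclusion

Exact trans-causalization of a NAT needs only quadratic space in the domain size. By replacing gates with messages adapted to a layout, it also gains a guarantee on inference. For almost all parameters, no local factorization has a junction tree superpolynomially smaller than that of the best witnessed BN.

## References

[1] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[2] Y. Xiang, "Non-impeding noisy-AND tree causal models over multi-valued variables," *Int. J. Approximate Reasoning*, vol. 53, no. 7, pp. 988–1002, 2012.

[3] K. Olesen et al., "A MUNIN network for the median nerve: a case study on loops," *Applied Artificial Intelligence*, vol. 3, pp. 385–403, 1989.

[4] F. Díez and S. Galán, "Efficient computation for the noisy MAX," *Int. J. Intelligent Systems*, vol. 18, 2003.

[5] P. Savicky and J. Vomlel, "Exploiting tensor rank-one decomposition in probabilistic inference," *Kybernetika*, vol. 43, no. 5, pp. 747–764, 2007.

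[6] Y. Xiang and Y. Jin, "Efficient probabilistic inference in Bayesian networks with multi-valued NIN-AND tree local models," *Int. J. Approximate Reasoning*, vol. 87, pp. 67–89, 2017.

[7] Y. Xiang and D. Loker, "Trans-causalizing NAT-modeled Bayesian networks," *IEEE Trans. Cybernetics*, 2022.

[8] W. Cao et al., "Scaling integer arithmetic in probabilistic programs," arXiv:2307.13837, 2023.

[9] I. Markov and Y. Shi, "Constant-degree graph expansions that preserve treewidth," arXiv:0707.3622, 2007.

[10] S. Bova and S. Szeider, "Circuit treewidth, sentential decision, and query compilation," arXiv:1701.04626, 2017.

[11] F. Capelli, Y. Choi, S. Mengel, M. Muñoz, and G. Van den Broeck, "A canonical generalization of OBDD," arXiv:2604.05537, 2026.

[12] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[13] A. de Colnet and S. Szeider, "Factor rank: A canonical algebraic generalization of tree decision diagrams," arXiv:2611.10842, 2026.

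[14] N. Pippenger, "On simultaneous resource bounds," in *Proc. FOCS*, 1979.

[15] D. Sleator and R. Tarjan, "A data structure for dynamic trees," *J. Computer and System Sciences*, vol. 26, 1983.

[16] T. Korhonen, "A single-exponential time 2-approximation algorithm for treewidth," in *Proc. FOCS*, 2021.

## Supplementary Materials

### Proof of Lemma 1

The extra leaf forces an inactive gate to output the opposite of its neutral bit. Since types alternate, this output is neutral for the gate that it feeds. Hence an active gate is unaffected by its inactive inputs and by its extra leaf. Thresholding turns minimum into AND and maximum into OR, so the claim follows by induction over the active gates. □

### Proof of Theorem 1

(a) By Lemma 1, the binary search returns $Y$, and the witness equals $[Y=e]$.

(b) Each cause needs at most $\kappa^2$ entries for $z_c$, and $O(\kappa L)$ for its activity bit and the digits of $z_c$. Its $L$ comparisons take $O(L^2)$ Boolean gates. The gate activities and the $L$ copies of $F$ take $O(nL)$ gates. The CPT of $t_j$ has at most $4^j$ entries, and these sum to $O(\kappa^2)$.

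(c) Fix the hidden domains and the scopes of the potentials, with $q$ entries in total. The $n(\kappa-1)^2$ single-causals are entries of the CPT, so they are polynomial functions of these $q$ numbers. If $q<n(\kappa-1)^2$, the image of this polynomial map has measure zero. There are only countably many choices of domains and scopes. □

### Proof of Lemma 2

If an $A$–$B$ path has no selected gate other than possibly its apex, then its apex is selected. This proves the first claim.

For a selected gate $g$, take the two directed paths that caused its selection. They meet only at $g$, since an earlier common gate would have been selected. Their union is therefore an $A$–$B$ path with apex $g$.

Suppose that the paths of distinct selected gates $g$ and $g'$ share a vertex. Then one of the gates, say $g'$, lies on the directed path from that vertex to the other. So the path of $g$ contains the previously selected gate $g'$, a contradiction. □

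### Proof of Lemma 3

Let $A_f$ be the side below $f$. Call a set of wires *feasible for $f$* if it contains the wires of $A_f$ and no wire of $B_f$. Let $\omega(X)$ be the sum of the levels of the gates in $\partial X$. This is a weighted hypergraph cut function, so it is symmetric and submodular. Consequently,

$$\omega(X)+\omega(X')\ge\omega(X\cap X')+\omega(X\cup X'),\tag{1}$$

$$\omega(X)+\omega(X')\ge\omega(X\setminus X')+\omega(X'\setminus X).\tag{2}$$

By (1), there is a unique inclusion-minimal feasible minimizer $X_f$. It can be found by maximum flow.

Group together wires that are connected through gates outside $K_{e,f}$. By Lemma 2, the union of the groups that contain wires of $A_f$ is feasible, and its boundary lies in $K_{e,f}$. Conversely, the boundary of any feasible set meets each of the disjoint paths of Lemma 2. On each path, the apex is the unique gate of least level. Hence $\partial X_f=K_{e,f}$.

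If $f$ is below $f'$, then $X_f\cap X_{f'}$ is feasible for $f$, and $X_f\cup X_{f'}$ is feasible for $f'$. By (1) and minimality, $X_f\subseteq X_{f'}$. If neither edge is below the other, the two set differences are feasible for the respective edges. By (2) and minimality, $X_f\cap X_{f'}=\emptyset$.

Thus the edges $f$ whose set $X_f$ contains a given wire form a path from the root, possibly empty. Place the wire at the end of this path. If the wire of $c$ were placed outside $T_c$, some edge of $T_e$ would separate it from all of $T_c$, contrary to feasibility. □

### Proof of Lemma 4

Write $K_f$ for $K_{e,f}$.

*Coding.* Call a subset of $K_f$ *closed* if, with each gate, it contains all gates of $K_f$ downstream from that gate. A closed set is determined by its most upstream members, so there are $I(K_f)$ closed sets.

View $K_f$ as a forest whose roots are downstream. Code a closed set within the subtree of $g$ by 0 if $g$ is absent. Otherwise, code it by 1 plus the mixed-radix number formed from the codes of the children of $g$. Combine the roots in mixed radix as well. The code has $\lceil\log I(K_f)\rceil$ bits and is a sum of fixed weights, one for each member. Membership is tested by subtractions and divisions along one path of the forest.

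*Activity messages.* In each direction across $f$, send the set of gates of $K_f$ that have an active upstream cause placed on the sending side. This set is closed.

Let $f'$ be an edge at a node $p$, and let $g$ be a gate with some incident wire that is not placed beyond $f'$. We claim that $g$ has an active upstream cause beyond $f'$ exactly when the message received on $f'$ contains $g$ or a gate upstream from $g$. Sufficiency is clear. For necessity, list the wires from that cause to $g$, followed by the given incident wire. Two consecutive wires lie on different sides of $f'$. Their common gate is in $K_{f'}$, and hence in the message.

The claim applies to every gate whose outgoing wire is at $p$. It also applies to every gate of $K_f$, where $f\ne f'$ is another edge at $p$. So one upward and one downward pass compute all activity messages, after which $p$ can compute each of its extra leaves. One more upward bit gives the activity of the output gate.

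*Evaluation messages.* Fix $f$. Call a leaf of $F$ *known* if it is placed below $f$. Given the known leaves, assign each vertex of $F$ the value 0 or 1 if its subformula is that constant, and $*$ otherwise. A gate has value $*$ exactly when some input has value $*$ and all constant inputs are neutral. A vertex is *live* if it and all vertices downstream from it have value $*$.

Let $\Lambda$ be the closed set of live gates of $K_f$. Its *frontier* consists of the most downstream gates of $K_f\setminus\Lambda$. The upward message on $f$ gives the value of the output gate, the set $\Lambda$, and the values of the frontier gates. The frontier is an antichain, so (a) holds.

This message determines all live vertices. Indeed, since $\partial X_f=K_f$, each component of $F-K_f$ has only known leaves or only unknown leaves.

- In a component with known leaves, a vertex is live exactly when a gate of $\Lambda$ is upstream from it. This is because a live vertex has a live path from an unknown leaf, and that path must cross $K_f$.
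- A component with unknown leaves has no live vertex if it feeds a gate of $K_f\setminus\Lambda$. Otherwise, each gate of $K_f$ that feeds it is in $\Lambda$ or in the frontier. All values in the component can then be computed, and so can liveness.

The receiver now constructs substitute values for the known leaves. If the output is a constant $b$, it sets them all to $b$. Otherwise, it sets each known leaf to the neutral bit of the first live gate downstream from it.

The substitution preserves $F$ as a function of the unknown leaves. In the first case this follows from monotonicity. In the second, every known leaf lies in a non-live input subformula of a live gate. Such a subformula is constantly neutral, and by monotonicity it remains so.

A node applies this substitution for each child in turn, adds its own leaves, and computes its upward message from the resulting assignment. By induction, this assignment gives the same function of the remaining leaves as the true assignment. The root therefore obtains $F_k$.

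*Circuits.* Edges with $X_f=\emptyset$ need no messages. A non-root node that has no wires, and only one child edge with $X_f\ne\emptyset$, forwards messages unchanged. There are at most $2n$ wires, so (b) follows.

Each computation above takes polynomial time and $O(m+\log n)$ work space, given a read-only description of the NAT, the placement and the radices. An AND/OR formula is evaluated by a short-circuit traversal that stores only its current position and a constant number of bits. Two such evaluations, with $*$ set to 0 and to 1, give a three-valued result. Leaves, activities and liveness are recomputed on demand, and these procedures are nested only to constant depth.

A machine with polynomial time, work space $s\ge\log n$, and a fixed read-only table of polynomial size unrolls into a layered circuit of polynomial size and width $O(s)$. This is the standard simulation that stores one configuration at a time [14]. Since $m=O(n)$, it gives (c). □

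### Proof of Theorem 2

Let $R$ bound the number of evaluations of $F$ per segment. Thus $R=2$ for witnessed segments and $R=\lceil\log\kappa\rceil$ for plain ones. Use Lemma 4 for each evaluation, with forwarded bits represented by the same variables throughout. The bound on entries follows as in Theorem 1(b).

For each node $p$ of $T$, form a *base cluster*. It contains $V_p$, the digits of the NAT effects in $V_p$, all message bits on edges at $p$, and the results of evaluations rooted at $p$. Since $|V_p|\le\log\psi$, Lemma 4(a) and Definition 5 show that it has $\psi^{O(R)}$ configurations.

For each NAT that computes at $p$, attach a cluster that adds the activity and comparison bits of its causes placed at $p$. These causes lie in $V_p$, so $O(R\log\psi)$ bits are added. To this cluster, attach the following extensions of it:

- for each circuit at $p$, a path of clusters, each adding two consecutive layers;
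- for each cause $c$ placed at $p$, a cluster adding $z_c$, its digits and its comparison circuits;
- at the root of $T_e$, a cluster adding the variables $t_j$, or the circuit for $o_e$.

Every family lies in a cluster, and every variable occupies a subtree. There are at most $|T|+NRn^{O(1)}$ clusters. Since $\kappa\le\psi$, each has at most $n^{O(1)}\psi^{O(R)}$ configurations. □

### Proof of Lemma 5

Replace the columns by $P(e\ge k\mid A)$ for $0\le k<\kappa_e$, which preserves rank. The row with all causes inactive becomes $(1,0,\dots,0)$.

For any other row $x$ and any $k\ge1$, the entry is $f_x(p^{(k)})$, where $p^{(k)}_{c,j}=P(z_c\ge k\mid c=j)$ and the polynomial $f_x$ does not depend on $k$. The $p^{(k)}_{c,j}$ are independent parameters.

The polynomial $f_x$ is the acceptance probability of a read-once AND/OR formula on the active causes. It is multilinear in their parameters $p_{c,x_c}$, and the product of all these parameters has coefficient $\pm1$. In a linear dependence among the $f_x$, this monomial could not cancel for a row with the most active causes. So the $\|A\|-1$ polynomials are linearly independent.

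Their evaluations at $\kappa_e-1$ independent points have generic rank $\min\{\|A\|-1,\kappa_e-1\}$. The inactive row adds 1. □

### Proof of Lemma 6

Restrict every cause to the values 0 and 1, and use the threshold $\kappa_e-1$. Let $K=K(A,B)$, with the disjoint paths of Lemma 2. We may assume $K\ne\emptyset$.

For a cause $c$, let $u_c$ be the probability that its leaf is neutral. It equals 1 when $c$ is inactive, and a free parameter $a_c$ when $c$ is active. For a gate $g$, let $u_g$ be the probability that it outputs the opposite of its own neutral bit. By alternation,

$$u_g=1\ \text{ if $g$ is inactive},\qquad u_g=1-\prod_{v\text{ feeds }g}u_v\ \text{ otherwise}.\tag{3}$$

When the output gate $g$ is active, $P(e=\kappa_e-1\mid C)$ is $u_g$ or $1-u_g$, according to the type of $g$.

Let $\rho(g)$ be the largest generic rank of $u_g$, as a matrix between $A$ and $B$, over all ways of fixing the other causes. Define $r$ in the same way for $P(e=\kappa_e-1\mid C)$. Fixing further causes passes to a submatrix, and specializing parameters cannot increase generic rank.

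*Step 1: $r\ge2$, and $\rho(g)\ge2$ for all $g\in K$.* Make all causes inactive except the two ends of the path of $g$. The matrix of $u_g$ is

$$\begin{pmatrix}1&1-b\\1-a&1-ab\end{pmatrix}$$

for free parameters $a$ and $b$. Its determinant is $a+b-2ab\ne0$. The corresponding matrix for $e$ has a zero top-left entry and nonzero off-diagonal entries.

*Step 2: if $g_1,\dots,g_\ell\in K$ and each is upstream from the previous one, then $\ell\le\rho(g_1)^3$.* Take a directed path from a cause through $g_\ell$ to $g_1$. Call it the *spine*, and fix that cause active. Number the spine gates $1,\dots,s$, starting at $g_1$. By (3),

$$u_{g_1}=\sum_{t=0}^{s}(-1)^t\,w_1\cdots w_t,\tag{4}$$

where $w_t$ is the product of $u_v$ over those inputs $v$ of gate $t$ that are not spine gates.

For $i<\ell$, let *block $i$* consist of the spine gates from $g_i$ up to, but excluding, $g_{i+1}$. The path of $g_i$ avoids $g_{i+1}$. So its ends $x_i\in A$ and $y_i\in B$ lie in two different side branches attached in block $i$.

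Let $x_i$ and $y_i$ vary for even $i<\ell$. At each gate $t<s$ to which no varying cause is attached, fix one cause in a side branch active. Make all remaining causes inactive. Then $w_t$ is a free parameter at every gate without a varying cause. Specialize the parameter of each varying cause so that its branch has $u=0$ when the cause is active.

Consider the square submatrix $M$ indexed by the even $i<\ell$. Among the varying causes, row $i$ activates only $x_i$, and column $j$ activates only $y_j$. The entry $M_{ij}$ is the sum (4), stopped just before the first gate where $x_i$ or $y_j$ is attached.

Let $\tau_i$ be the first gate where $x_i$ or $y_i$ is attached. Gate $\tau_i-1$ lies in block $i$ or $i-1$, and has no varying cause. The parameter $w_{\tau_i-1}$ occurs in $M_{ii}$ with a nonzero coefficient, and occurs in no earlier row or column. By induction, every leading principal minor of $M$ is nonzero.

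Hence $\rho(g_1)\ge\lfloor(\ell-1)/2\rfloor$. With Step 1, this gives $\ell\le2\rho(g_1)+2\le\rho(g_1)^3$.

*Step 3: if $S\subseteq K$ is an antichain without the output gate, then $\prod_{g\in S}\rho(g)\le r^2$.* Whenever all inputs of a gate belong to $S$, discard one of these inputs with least $\rho$. Gates have at least two inputs, so the remaining set $S'$ satisfies

$$\prod_{g\in S}\rho(g)\le\prod_{g\in S'}\rho(g)^2.$$

Call a cause an *anchor* if it is not upstream from $S'$, and fix all anchors active. Call a gate *outer* if it is neither in $S'$ nor upstream from $S'$. Every outer gate has an upstream anchor. Otherwise a most upstream counterexample would have all its inputs in $S'$, which the discarding rule prevents. So all outer gates are active.

For an outer gate $g$, consider the coefficient in $u_g$ of the product of the parameters of all its upstream anchors. By (3) and induction, this coefficient is $\pm\prod u_v$, taken over the gates $v\in S'$ upstream from $g$. At the output gate, the coefficient matrix is therefore a Kronecker product, up to sign. With suitable fixed causes, its generic rank is $\prod_{v\in S'}\rho(v)$.

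Entries have degree at most 1 in each anchor parameter. Each minor of the coefficient matrix is thus the top coefficient of the corresponding minor of the full matrix. Hence $r\ge\prod_{v\in S'}\rho(v)$.

*Step 4: counting.* Let $K'$ be $K$ without the output gate, viewed as a forest with $\mu$ leaves. Steps 1 and 3 give $2^\mu\le r^2$. The forest splits into at most $2\mu$ maximal unbranched chains.

An antichain selects some of these chains, and one gate from each. There are at most $4^\mu\le r^4$ selections of chains. The downstream ends of the selected chains form an antichain, so by Steps 2 and 3 the product of their lengths is at most $r^6$. Therefore

$$I(K)\le I(K')+1\le r^{10}+1\le r^{11}.\qquad\square$$

### Proof of Theorem 3

Exclude the parameters at which any of the finitely many matrices in Lemmas 5 and 6 falls below its generic rank. They form a set of measure zero.

Take a local factorization with a junction tree of size $J^*$. By duplicating clusters, obtain a tree $T$ of maximum degree at most 3 with at most $2J^*$ nodes. Let $T_v$ be the subtree of clusters that contain $v$. For an edge $f$, let $\sigma_{e,f}$ be the number of configurations of the variables of $H_e$ in its separator. The sets $H_e$ are disjoint, so

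$$\prod_e\sigma_{e,f}\le J^*.\tag{5}$$

Fix the variables of the family of $e$ that lie in the separator. Each potential for $e$ lies on one side of $f$. Summing out the hidden variables on each side writes $P(e\mid C)$ as a sum of $\sigma_{e,f}$ products, each with one factor per side. Its rank across $f$ is therefore at most $\sigma_{e,f}$.

The subtrees $T_c$ and $T_e$ need not meet, so we enlarge them. For $f$ outside $T_e$, let $A_{e,f}$ be the set of causes of $e$ whose subtrees are separated from $T_e$ by $f$. If $\|A_{e,f}\|\ge\kappa_e$, add $f$ to $T_e$. Otherwise, add $f$ to $T_c$ for all $c\in A_{e,f}$. Make all these decisions from the original subtrees.

The sets $A_{e,f}$ grow as $f$ approaches $T_e$. So on the path between disjoint subtrees $T_c$ and $T_e$, an initial part is added to $T_c$ and the rest to $T_e$. The enlarged subtrees are connected and form a layout.

By Lemma 5, $\min\{\kappa_e,\|A_{e,f}\|\}\le\sigma_{e,f}$. By (5), the variables added on one edge have at most $J^*$ configurations. Hence $\|V_p\|\le(J^*)^4$.

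Enlargement only removes causes from the two sides of an edge. So Lemma 6 gives $I(K_{e,f})\le\sigma_{e,f}^{11}$, and (5) completes the proof. □

### Proof of Lemma 7

Partition the gates of each NAT into directed paths, called *strands*. Suppose that each strand has at most $\ell$ gates, and each directed path meets at most $h$ strands. Single gates give $\ell=1$ and $h=d$. The heavy-path partition [15] gives $\ell\le n$ and $h\le1+\log n$. So we can arrange $h\log(\ell+1)=O(\gamma)$.

Let $G$ have the variables and the strands as vertices. Join each variable to its parents, and join the two parents of each tabular variable. Also join two strands, or a cause and a strand, whenever a wire connects them. Give a variable $v$ weight $\lceil\log\kappa_v\rceil$, and a strand weight 1.

*A layout of cost $\psi$ gives a tree decomposition of $G$ with bag weights $O(h\log\psi)$.* Place wires by Lemma 3. Let each variable $v$ occupy $T_v$, and let each strand occupy the least subtree that contains the positions of its incident wires. Adjacent vertices of $G$ then have intersecting subtrees.

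A strand of $e$ that occupies an edge $f$ contains a gate of $K_{e,f}$. This set is covered by at most $\log I(K_{e,f})$ directed paths, which start at its most upstream members. So at most $h\log\psi$ strands occupy each edge.

Strands that occupy only one node induce a forest. Move them into attached bags that follow a width-1 decomposition of this forest, each extended by the rest of the original bag. All bags now have the required weight.

*A tree decomposition of $G$ with bag weights at most $w$ gives a layout of cost at most $(\ell+1)^w$.* Reduce the degree to at most 3 by duplicating bags, and restrict the bags to $V$. The result is a layout with $\|V_p\|\le2^w$.

Each of the disjoint paths for $K_{e,f}$ contains a gate whose strand is in the separator at $f$. Map the apex of the path to such a gate. This map is injective. It moves gates only upstream, so it sends antichains to antichains. An antichain has at most one gate in each strand. Hence $\prod_eI(K_{e,f})\le(\ell+1)^w$.

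*Algorithm.* Replace each vertex of $G$ by a clique of as many copies as its weight, and join the cliques of adjacent vertices completely. For a graph with $s$ vertices and tree-width $k$, the algorithm of [16] finds a decomposition of width at most $2k+1$ in time $2^{O(k)}s$. Apply it, and keep each original vertex in the bags that contain all its copies. Every clique lies in some bag, so this is a tree decomposition of $G$. Its bag weights are $O(h\log\psi^*)$, and the second claim gives the layout. □

### Proof of Theorem 5

There are two effects and $m$ shared root causes. Each NAT contains a chain of $m$ gates, each fed by one shared cause. The orders of the shared causes in the two chains differ by a permutation $\pi$. In each NAT, the most upstream chain gate is also fed by $m$ *pair gates*, each with two private root causes.

(a) Let $T$ be a path with one node per cause, in which the two causes of each pair are consecutive. Let both effects occupy all of $T$. An edge splits at most one pair, so each $K_{e,f}$ lies on a directed path of at most $m+1$ gates. The cost is at most $(m+2)^2$. Apply Theorem 2 with $\kappa=2$.

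(b) Call a set of shared causes *balanced* if its size is between $m/3$ and $2m/3$. Let $H$ be the binary entropy function, and fix $0<\varepsilon<1/2$ with $2H(\varepsilon)<1/3$.

For a given order, at most $2^{H(\varepsilon)m+1}$ sets change membership at most $\varepsilon m$ times along it. A random permutation maps one given balanced set onto another with probability at most $2^{-m/3}$. By a union bound, for large $m$ there is a $\pi$ for which every balanced set has more than $\varepsilon m$ changes in one of the two orders.

Suppose that a factorization follows both NATs. Contract each shared cause with the sets of its two chain gates. This gives a minor of maximum degree at most 4, formed by the two chains, in which more than $\varepsilon m$ edges leave every balanced set.

A graph of tree-width $w$ has a separator of at most $w+1$ vertices, with at most two thirds of the vertices on each side. Distributing the separator between the sides gives a balanced set with at most $4(w+1)$ leaving edges. Hence $w=\Omega(m)$. Variables with a single value can be omitted from any factorization, so we take every variable to have at least two values. Some cluster then has $2^{\Omega(m)}$ configurations.

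(c) A tabulated NAT has $2^{3m+1}$ entries. In a rank-one decomposition, the domain size of the hidden variable is at least the rank of the CPT across any cut. Let $A$ and $B$ consist of the first and second causes of the pairs of that NAT. Then $I(K(A,B))=2^m$. By Lemma 6, for almost all parameters the hidden variable has at least $2^{m/11}$ values. □
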